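# Counting Moment Restrictions in Dynamic Logit Models with Multidimensional Fixed Effects and Arbitrary Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the binary logit model with $p$ lags and a scalar fixed effect, Dano (2023) showed that $T\ge p+2$ periods yield exactly $2^T-(T-p+1)2^p$ moment restrictions free of the fixed effect. We extend the count to systems of $M$ logit equations with $C+1$ alternatives each, any lag order, and $D=MC$ fixed effects. This class contains panel vector autoregressions and dynamic multinomial logit models. We give a formula for the number of restrictions that is exact for almost all covariate indices once $T\ge(4C+3)Dp$. We also prove that nondegenerate models with $p\ge2$ have no restriction when $T\le Dp$, although three periods suffice in any dimension when $p=1$. For first-order bivariate and trivariate autoregressions, we obtain the count at every panel length.

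## 1 Introduction

Dynamic logit models with fixed effects are used to separate state dependence from permanent heterogeneity. Early estimators conditioned on sufficient statistics (Chamberlain (1985), Magnac (2000), Honoré and Kyriazidou (2000)). More recent ones use moment functions whose mean is zero at every value of the fixed effect (Bonhomme (2012), Kitazawa (2022), Honoré and Weidner (2025)). The number of such functions tells a researcher whether this approach is available and whether a proposed list of moments is complete.

For a binary outcome and a scalar fixed effect, the number is known. Honoré and Weidner conjectured it, and Kruiniger (2020) and Dobronyi, Gu, Kim and Russell (2021) proved the conjecture for one lag. Theorem 3 of Dano (2023) covers $p$ lags. When the logit indices are distinct, there is no restriction if $T\le p+1$, and there are $2^T-(T-p+1)2^p$ otherwise.

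Less is known with several fixed effects. Dano (2023) constructs moments for the first-order vector autoregression, VAR(1), and the first-order multinomial model, MAR(1), and leaves their completeness open. Honoré, Hu, Kyriazidou and Weidner (2023) derive moments for a simultaneous bivariate model, and Dano, Honoré and Weidner (2025) study binary models with general fixed effects. Closest to our subject, Dano, Honoré and Weidner (2026) generate many moments for first-order models by permuting periods. They conjecture a count for the MAR(1), prove it for two alternatives, prove it is a lower bound when $T=3$, and check other cases numerically. We know of no general count for the VAR(1), or for either family with more than one lag.

This paper treats both families, with any number of lags, as cases of one model with $M$ equations, $C+1$ alternatives per equation and $D=MC$ fixed effects. There are three results.

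1. For $T\ge(4C+3)Dp$ and almost all covariate indices, we find the exact number of restrictions and describe the image of the conditional expectation operator. For a VAR($p$), the condition is $T\ge7Mp$.
2. For $p\ge2$ and $T\le Dp$, a nondegenerate model has no restriction. The required panel length thus grows with the product of the lag order and the dimension of the fixed effect. This bound is attained in an example, and it is sharp up to a logarithmic term as $p$ grows.
3. For the VAR(1), we find the count for all $M$ when $T\le M+1$, and for all $T$ when $M=2$ or $3$. Dano's moments turn out to be complete at $T=3$ and incomplete at $T=4$.

One range remains open. When $Dp<T<(4C+3)Dp$, outside the cases of the third result, we prove only a lower bound on the number of restrictions.

The use of partial fractions to study the conditional expectation operator comes from Dano (2023). With one fixed effect, the partial fraction coefficients are unconstrained. With several, they obey many linear equations that are themselves linearly dependent. Our main step is to solve this system in a limit where the covariate indices of different blocks of periods are far apart. The spanning trees that describe the limit are familiar from tropical geometry (Develin and Sturmfels (2004), Postnikov (2009)).

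Section 2 introduces the model and Section 3 outlines the method. Section 4 gives the results for arbitrary lag order, Section 5 treats the VAR(1), and Section 6 concludes. All proofs are in the Appendix.

## 2 Model, assumptions and objective

We suppress the individual index. Let $M,C,p\ge1$ and
$$\mathcal K=\{0,\dots,C\},\qquad \mathcal Y=\mathcal K^M,\qquad n=(C+1)^M,\qquad D=MC .$$
The outcomes $Y_1,\dots,Y_T\in\mathcal Y$ follow an initial condition $Y^0\in\mathcal Y^p$. Given the past, the strictly exogenous regressors $X$ and the fixed effects $A$, the $M$ components of $Y_t$ are independent, with
$$P(Y_{mt}=k\mid Y^0,Y_1,\dots,Y_{t-1},X,A)=\frac{\exp\big(g_{mk}(Y_{t-1},\dots,Y_{t-p})+X_{mkt}'\beta_{mk}+A_{mk}\big)}{\sum_{l\in\mathcal K}\exp\big(g_{ml}(Y_{t-1},\dots,Y_{t-p})+X_{mlt}'\beta_{ml}+A_{ml}\big)}.\tag{1}$$
The functions $g_{mk}$ are arbitrary. In the leading case they are linear in indicators of the lagged outcomes. The VAR($p$) is the case $C=1$ and the MAR($p$) is the case $M=1$. Only the $D$ differences $A_{mk}-A_{m0}$ matter.

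Fix $Y^0=y^0$ and $X=x$, and write $v_{mkt}=x_{mkt}'\beta_{mk}$ for the covariate indices. The conditional expectation operator is
$$\mathcal E:\ \psi\in\mathbb R^{\mathcal Y^T}\longmapsto \mathbb E[\psi(Y_1,\dots,Y_T)\mid Y^0=y^0,X=x,A=\cdot\,].$$
Its kernel is the space of valid moment functions. Our objective is $\dim\ker\mathcal E=n^T-\operatorname{rank}\mathcal E$.

The *window* of date $t$ is $w_t=\{t-p,\dots,t-1\}\cap\{1,\dots,T\}$. A *state* is a pair $\nu=(t,z)$ with $z\in\mathcal Y^{w_t}$. A history $y$ passes through one state $\nu_t(y)$ at each date. A state and $y^0$ determine all $p$ lags, so we can set
$$c_{mk\nu}=\exp\big(g_{mk}(\text{lags at }\nu)+v_{mkt}\big),\qquad u_{mk}=\exp(A_{mk}),\qquad \ell_{m\nu}(u_m)=\sum_k c_{mk\nu}u_{mk}.$$
For a complete or partial history $y$, let $a_{mk}(y)$ be the number of dates with $y_{mt}=k$, and let $a_m(y)=(a_{mk}(y))_k$. In multi-index notation, the probability of a complete history is a positive constant times
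$$\prod_{m=1}^M\frac{u_m^{a_m(y)}}{\prod_{t=1}^T\ell_{m,\nu_t(y)}(u_m)}.\tag{2}$$
We regard (2) as a rational function of $u_1,\dots,u_M\in\mathbb R^{C+1}$.

**Assumption 1.** *For each $m$, every square submatrix of $(c_{mk\nu})_{k,\nu}$ is nonsingular.*

Equivalently, for each $m$, any $C+1$ of the forms $\ell_{m\nu}$ and coordinates $u_{mk}$ are linearly independent. For $C=1$, it says that distinct states have distinct logit indices, as in Dano (2023).

**Remark 1** (Genericity). If Assumption 1 holds at one $v$, it holds at almost every $v$, because the minors are analytic. It holds for almost every $(g,v)$, whether $g$ is unrestricted or linear in the lag indicators. Indeed, the entries of a row are then distinct exponential functions of parameters that enter no other row. Expanding along a row and using induction shows that no minor vanishes identically.

## 3 Outline of the method to count valid moment functions

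Add $C$ auxiliary dates $t=1-C,\dots,0$. Each has an empty window and a single state, with $c_{mk\nu}=\exp(v_{mkt})$. These new entries of $v$ do not affect $\mathcal E$. Almost every choice of them preserves Assumption 1, and we make such a choice. Let $\mathcal N$ be the set of all states and define
$$Q_y=\prod_{m=1}^M\frac{u_m^{a_m(y)}}{\prod_{t=1-C}^T\ell_{m,\nu_t(y)}},\qquad V=\operatorname{span}\{Q_y:y\in\mathcal Y^T\}.$$
The space $V$ is the image of $\mathcal E$ divided by a fixed polynomial, so $\dim V=\operatorname{rank}\mathcal E$.

A *configuration* is a tuple $\rho=(\rho_1,\dots,\rho_M)$ of sets of at most $C$ states. It is *full* if each set has $C$ elements. It is *compatible* if some history passes through all of its states. Put
$$\ell_\rho=\prod_m\prod_{\nu\in\rho_m}\ell_{m\nu},\qquad \Pi_{\rho_m}=\{u_m:\ell_{m\nu}(u_m)=0\text{ for all }\nu\in\rho_m\},\qquad \Pi_\rho=\prod_m\Pi_{\rho_m}.$$
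For a tuple $S=(S_1,\dots,S_M)$ of sets of dates, let $w(S)$ be the union of their windows and $\omega(S)=|w(S)|$. We use the same notation for a configuration with dates $S$. A compatible $\rho$ specifies the outcomes on $w(\rho)$, so $a_m(\rho)$ is defined. There are $n^{\omega(S)}$ compatible configurations with dates $S$.

By Lemma 1 in the Appendix, each element of $V$ has a unique expansion $\sum_\tau F_\tau/\ell_\tau$ over full configurations. We identify the element with its array $F$. Let $\mathcal H$ be the space of arrays with the following two properties.

**(H1)** $F_\tau=0$ if $\tau$ is incompatible.

**(H2)** Let $\rho$ be compatible, with $|\rho_m|=C-1$ for one $m$ and $C$ states in every other equation. Write $\rho+\nu$ for the result of adding $\nu$ to $\rho_m$. On the plane $\Pi_{\rho_m}$, the numerator of $\sum_{\nu\notin\rho_m}F_{\rho+\nu}/\ell_{m\nu}$ is divisible by $u_m^{a_m(\rho)}$.

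Each $Q_y$ satisfies (H1), since its expansion uses only the states of $y$. It also satisfies (H2). The sum there is zero unless $y$ passes through $\rho$, and in that case identity (6) makes its numerator a multiple of $u_m^{a_m(y)}$. Hence
$$V\subseteq\mathcal H.\tag{3}$$

When $D=1$ both properties are vacuous, which is why the scalar count reduces to counting states. For general $D$, we select a set of *free* configurations and proceed in two steps, at suitably dispersed covariate indices. **Step 1)** shows that an array in $\mathcal H$ is determined by its free entries. **Step 2)** shows that any values of the free entries are attained in $V$. Both spaces then have dimension equal to the number of free configurations, which we compute.

## 4 Models of arbitrary lag order

### 4.1 Impossibility result and exact number of moment restrictions

For any integer $x$, including negative ones, let $\binom xj=x(x-1)\cdots(x-j+1)/j!$. Define
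$$r=\sum_{S}n^{\omega(S)}\prod_{m=1}^M\binom{C+1-\omega(S)}{C-|S_m|},\tag{4}$$
where $S$ ranges over tuples of sets $S_m\subseteq\{2,\dots,T\}$ with $|S_m|\le C$.

**Theorem 1.** *Consider model (1) under Assumption 1.*

1. *If $p\ge2$ and $T\le Dp$, then $\ker\mathcal E=\{0\}$.*
2. *If $T\ge(4C+3)Dp$, then, holding $g$ and $y^0$ fixed, for almost every $v$ we have $V=\mathcal H$ and*
$$\operatorname{rank}\mathcal E=r,\qquad \dim\ker\mathcal E=n^T-r .$$
*For these $T$, the inequality $\dim\ker\mathcal E\ge n^T-r$ holds at every $(g,v)$, with or without Assumption 1.*

Part 1 shows that first-order models are special. The VAR(1) and MAR(1) have restrictions at $T=3$ in every dimension (Dano (2023)). By contrast, a model with ten alternatives and two lags has none with 18 periods. The statement concerns moment equalities at nondegenerate indices. It does not rule out matching on covariates or the use of moment inequalities.

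Part 2 says that (H1) and (H2) are the only constraints on the image. Its count holds almost surely if the differences $v_{mkt}-v_{m0t}$ have a joint density. For fixed $M,C,p$, the rank grows like $n^{Dp}T^D/(C!)^M$.

**Remark 2** (Connection to earlier counts). For $M=C=1$ and $T\ge p$, formula (4) is $2+\sum_{t=2}^T2^{|w_t|}=(T-p+1)2^p$. This is Dano's rank, which in that case holds without our lower bound on $T$. For $M=p=1$ and $C=2$, it gives $\binom{3T}{2}-6(T-1)$, in agreement with the conjecture of Dano, Honoré and Weidner (2026).

**Example 1** (Two lags). For $T\ge3$, formula (4) becomes
$$r=256(T-3)^2+16(T+1)\quad\text{in the bivariate VAR(2),}$$
$$r=81\binom{T-3}{2}+63T-162\quad\text{in the MAR(2) with three alternatives.}$$
At $T=4$ these values, 336 and 90, exceed the numbers of histories, 256 and 81. Some lower bound on $T$ is therefore necessary in part 2. We do not claim that ours is the smallest.

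### 4.2 A bound for panels of any length

Let $r^+$ be the sum (4) with $C+1-\omega(S)$ replaced by its positive part.

**Proposition 1.** *In model (1), for every $T\geq 1$, $g$ and $v$,*
$$\operatorname{rank}\mathcal E\le r^+\le n^{Dp}\binom{T+C}{C}^M .$$

Restrictions therefore exist as soon as $(C+1)^{T-Dp}>\binom{T+C}{C}$. For fixed $M,C$ and $p\ge2$, the shortest panel with a restriction has length between $Dp+1$ and $Dp+O(\log p)$ under Assumption 1. The lower end is attained by the MAR(2) with three alternatives. That model has no restriction at $T=4$, while $r^+=234<3^5$ at $T=5$.

## 5 The number of moment restrictions in the VAR(1) logit model

With one lag and binary components, we can also count the restrictions in short panels.

**Theorem 2.** *Consider model (1) with $C=p=1$, so that $n=2^M$, under Assumption 1.*

1. *If $T\le M+1$, then $\operatorname{rank}\mathcal E=n(n+1)^{T-2}(n+2-T)$.*
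2. *If $M=2$, then $\operatorname{rank}\mathcal E=16T^2-36T+24$ for all $T\ge1$.*
3. *If $M=3$ and $T\ge5$, then for almost every $v$,*
$$\operatorname{rank}\mathcal E=8+56(T-1)+384\binom{T-1}{2}+3072\binom{T-1}{3}.$$

Parts 1 and 3 together cover every $T$ in the trivariate model. Dano's two-step procedure produces $n(2^{T-1}-T)$ moment functions. The table compares that number with the total.

| | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|
| $M=2$, all restrictions | 4 | 120 | 780 |
| $M=2$, Dano (2023) | 4 | 16 | 44 |
| $M=3$, all restrictions | 8 | 208 | 17,944 |
| $M=3$, Dano (2023) | 8 | 32 | 88 |

**Remark 3** (Completeness with three periods). For $T=3$ and any $M\ge2$, there are exactly $n$ restrictions. Dano's $n$ functions $\psi^{k|k}$ are linearly independent: at a history $(k,k,l)$ with $l$ differing from $k$ in one component, only $\psi^{k|k}$ is nonzero. They are therefore a basis. This covers the trivariate, three-period design of his empirical application.

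**Remark 4** (Comparison with the multinomial model). The count in part 1 equals the one conjectured by Dano, Honoré and Weidner (2026) for a MAR(1) with $n$ alternatives. The two counts can differ in longer panels. With $n=4$ and $T=4$, their formula gives 56 restrictions, whereas the bivariate VAR(1) has 120.

## 6 Conclusion

We have extended the count of moment restrictions from the binary logit model to vector and multinomial models of any lag order. With at least two lags, restrictions are absent up to $T=Dp$, appear shortly afterwards, and generically number $n^T-r$ from $T=(4C+3)Dp$ on. It remains to find the exact count at intermediate lengths, and closed forms for the moment functions when $p\ge2$ and $D\ge2$.

# Appendix

## A Partial fractions in several variables

The following lemma is a form of the interpolation formula of Chung and Yao (1977).

**Lemma 1.** *Let $d\ge0$, and let $\ell_\nu$, $\nu\in\mathcal A$, be at least $d$ linear forms in $d+1$ variables, any $d+1$ or fewer of which are linearly independent. For each $d$-subset $\tau\subseteq\mathcal A$, let $e_\tau\neq0$ be a common zero of its forms. Every homogeneous polynomial $f$ of degree $|\mathcal A|-d$ has a unique expansion*
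$$\frac{f}{\prod_{\nu\in\mathcal A}\ell_\nu}=\sum_\tau\frac{q_\tau}{\prod_{\nu\in\tau}\ell_\nu},\qquad q_\tau=\frac{f(e_\tau)}{\prod_{\nu\in\mathcal A\setminus\tau}\ell_\nu(e_\tau)},\tag{5}$$
*and every array $(q_\tau)$ arises from exactly one $f$. If $\rho\subseteq\mathcal A$ has $d-1$ elements, then on the plane where its forms vanish,*
$$\frac{f}{\prod_{\nu\in\mathcal A\setminus\rho}\ell_\nu}=\sum_{\nu\in\mathcal A\setminus\rho}\frac{q_{\rho+\nu}}{\ell_\nu}.\tag{6}$$

*Proof.* The polynomial $\prod_{\nu\notin\tau}\ell_\nu$ is nonzero at $e_\tau$ and zero at every other $e_{\tau'}$. These $\binom{|\mathcal A|}{d}$ polynomials are therefore independent. Their number is the dimension of the space of forms of degree $|\mathcal A|-d$, so they are a basis. Evaluation at $e_\tau$ gives (5). Multiplying (5) by $\prod_{\nu\in\rho}\ell_\nu$ and restricting to the plane gives (6). ∎

Appendices B, D and E use only states with dates $2,\dots,T$. There we work with
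$$W=\operatorname{span}\Big\{\prod_m\frac{u_m^{a_m(y)}}{\prod_{t=2}^T\ell_{m,\nu_t(y)}}:y\in\mathcal Y^T\Big\},\qquad \dim W=\operatorname{rank}\mathcal E .$$
For $F\in W$ and a configuration $\rho$, the *residue* $\operatorname{res}_\rho F$ is the restriction of $F\ell_\rho$ to $\Pi_\rho$. It is well defined by Assumption 1. Only histories passing through $\rho$ contribute to it.

## B Proof of Theorem 1, part 1

We use induction on $T$. For $T=1$, the generators of $W$ are distinct monomials. Let $2\le T\le Dp$ and $\psi\in\ker\mathcal E$. It suffices to show that $\psi$ does not depend on the last outcome, since it is then a valid moment function for $T-1$ periods.

Fix $y\in\mathcal Y^{T-1}$, write $\ell_{mt}=\ell_{m,\nu_t(y)}$, and consider the multilinear form
$$f=\sum_{k\in\mathcal Y}\psi(y,k)\prod_m c_{m,k_m,\nu_T(y)}\,u_{mk_m}.$$
We must show that $f$ is a multiple of $\prod_m\ell_{mT}$.

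An *allocation* $S$ of a set of dates assigns each date to one equation, with at most $C$ dates per equation. Together with $y$ it defines a configuration, whose subspace we denote $\Pi_S$. If $w(S)=\{1,\dots,T-1\}$, only histories beginning with $y$ pass through this configuration. Taking the residue of the relation $\mathcal E\psi=0$ then gives
$$f=0\ \text{ on }\Pi_S\qquad\text{whenever }w(S)=\{1,\dots,T-1\}.\tag{7}$$

Let $t_j=T-(j-1)p$ and $J=\lceil (T-1)/p\rceil\le D$. We claim, for $j=J,J-1,\dots,1$, that $f$ vanishes on $\Pi_S$ for every allocation $S$ of $t_1,\dots,t_j$. For $j=J$ this is (7).

Assume the claim for $j+1$, and fix an allocation $S$ of $t_1,\dots,t_j$. For each $m$, the restriction of $f$ to $\Pi_S$ vanishes where $\ell_{m,t_{j+1}}=0$. If $|S_m|<C$, this is the claim for $j+1$. If $|S_m|=C$, it holds because $u_m$ is then zero. By multilinearity,
$$f=\gamma\prod_m\ell_{m,t_{j+1}}\quad\text{on }\Pi_S$$
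for a constant $\gamma$.

Extend $S$ to an allocation $S'$ by adding the dates $t_i+1$ for all $j<i\le D$ with $t_i\ge1$. Since $t_D+1-p=T+1-Dp\le1$, the windows of $S'$ cover $\{1,\dots,T-1\}$. Since $p\ge2$, the added dates differ from $t_1,\dots,t_{j+1}$. So $f$ vanishes on $\Pi_{S'}$ by (7), while $\prod_m\ell_{m,t_{j+1}}$ does not vanish identically there. Thus $\gamma=0$, which proves the claim.

For $j=1$, the claim says that $f$ vanishes whenever some $\ell_{mT}$ does. Hence $f$ is a multiple of $\prod_m\ell_{mT}$. ∎

## C Proof of Theorem 1, part 2

Put $N=Dp$, so that $T\ge(4C+3)N$ and $N\ge C$.

### C.1 Dispersing the covariate indices

Partition the dates $1-C,\dots,T$ into blocks $B_j$, $j\in\mathcal J$, where the label set $\mathcal J$ contains $\mathcal K$.

- For $k\in\mathcal K$, the block $B_k$ consists of those of the earliest $2(C+1)N$ dates that are congruent to $k$ modulo $C+1$. It has $2N$ elements.
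- Every remaining date forms its own block.

Let $\mathcal N_j$ be the set of states with dates in $B_j$. Choose real numbers $\xi_{jk}$, linearly independent over $\mathbb Q$, with $\xi_{kk}>2$ and $0<\xi_{jk}<1$ for $j\ne k$. For $t\in B_j$, replace $v_{mkt}$ by $v_{mkt}+\xi_{jk}\log\lambda$. We keep the letter $c$ for the original coefficients, so now
$$\ell_{m\nu}=\sum_k\lambda^{\xi_{jk}}c_{mk\nu}u_{mk}\qquad(\nu\in\mathcal N_j).$$
Each minor of the new coefficient matrix is a finite linear combination of real powers of $\lambda$, and it is nonzero at $\lambda=1$. As $\lambda\to\infty$, it is therefore asymptotic to a nonzero constant times a power of $\lambda$. In particular, Assumption 1 holds for large $\lambda$.

The next two lemmas concern one equation, and we drop $m$. The *type* of a set $\tau$ of $C$ states is $d(\tau)=(|\tau\cap\mathcal N_j|)_j$.

**Lemma 2.** *For each type $d$ there are a number $\kappa(d)$ and sets $K_j(d)\subseteq\mathcal K$ with $|K_j(d)|=d_j+1$, such that the following hold.*

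*(a) Every $k\in\mathcal K$ belongs to $K_k(d)$. If $d_k\ge1$, it belongs to no other $K_j(d)$.*

*(b) Let $\mathcal A\subseteq\mathcal N$ and $\mathcal A_j=\mathcal A\cap\mathcal N_j$. For each $j$, let $b^j$ be a nonnegative integer vector supported on $K_j(d)$ with sum $|\mathcal A_j|-d_j$. For $\nu\in\mathcal N_j$, put $\bar\ell_\nu=\sum_{k\in K_j(d)}c_{k\nu}u_k$. Let $q$ and $\bar q^{\,j}$ be the arrays (5) of*
$$\frac{u^{\sum_jb^j}}{\prod_{\nu\in\mathcal A}\ell_\nu}\qquad\text{and}\qquad\frac{u^{b^j}}{\prod_{\nu\in\mathcal A_j}\bar\ell_\nu},$$
*the latter in the $d_j+1$ variables indexed by $K_j(d)$. Then there is a real $\mu$ such that, for every $C$-subset $\tau\subseteq\mathcal A$,*
$$\lim_{\lambda\to\infty}\lambda^{\kappa(d(\tau))-\mu}q_\tau=\begin{cases}\prod_j\bar q^{\,j}_{\tau\cap\mathcal N_j}&\text{if }d(\tau)=d,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For $s\in\mathbb R^{\mathcal K}$, let $h_j(s)=\max_k(\xi_{jk}+s_k)$, and let $K_j[s]$ be the set of maximizers. Form the bipartite graph on disjoint copies of $\mathcal J$ and $\mathcal K$ that joins $j$ to each $k\in K_j[s]$. It has no cycle, since a cycle would make an alternating sum of distinct $\xi$'s vanish. Hence $\sum_j(|K_j[s]|-1)\le C$, with equality exactly when the graph is a spanning tree.

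Let $\tau$ have type $d$. We may take the coordinates of $e_\tau$ to be signed minors, so $e_{\tau k}=\lambda^{s_k}(\bar e_k+o(1))$ for some $s$ and some $\bar e$ with no zero entry. For $\nu\in\mathcal N_j$,
$$\ell_\nu(e_\tau)=\lambda^{h_j(s)}\Big(\sum_{k\in K_j[s]}c_{k\nu}\bar e_k+o(1)\Big).\tag{8}$$
The sum in (8) is zero for the $d_j$ states of $\tau\cap\mathcal N_j$. Assumption 1 forces $|K_j[s]|\ge d_j+1$. Since $\sum_jd_j=C$, equality holds for all $j$, and the graph is a spanning tree. By Assumption 1 again, the sum in (8) is nonzero for $\nu\notin\tau$.

We next show that $d$ determines $s$ up to adding a constant. For an edge $(j,k)$ of the tree, delete the edge, count the alternatives in the component of $j$, and divide by $C+1$. Call the result $\eta_{jk}$. It is positive when $d_j\ge1$.

For fixed $k$, these components partition the other $C$ alternatives, so $\sum_j\eta_{jk}=C/(C+1)$. For fixed $j$, each alternative is counted for all but one of the $d_j+1$ edges at $j$, so $\sum_k\eta_{jk}=d_j$. Therefore
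$$\Gamma_d(s'):=\frac{C}{C+1}\sum_ks'_k-\sum_jd_jh_j(s')=\sum_j\sum_{k\in K_j[s]}\eta_{jk}\big(s'_k-h_j(s')\big).$$
We have $s'_k-h_j(s')\le-\xi_{jk}$, with equality if and only if $k\in K_j[s']$. So $s$ maximizes $\Gamma_d$. Any other maximizer $s'$ has $K_j[s']\supseteq K_j[s]$ whenever $d_j\ge1$. As the tree is connected, $s'-s$ is constant.

The function $\Gamma_d$ depends only on $d$ and is invariant under adding constants. We may thus write $s=s^d$ and define $K_j(d)=K_j[s^d]$ and $\kappa(d)=\Gamma_d(s^d)$.

For (a), each $k$ lies in some $K_j(d)$. If it does so for some $j\ne k$, then $s_k-s_l\ge\xi_{jl}-\xi_{jk}>-1$ for all $l\neq k$. This gives $\xi_{kk}+s_k>\xi_{kl}+s_l$, so $K_k(d)=\{k\}$ and $d_k=0$. Both assertions follow.

For (b), let $\tau\subseteq\mathcal A$ have type $d'$ and put $s'=s^{d'}$. By (5) and (8), $\lambda^{\kappa(d')}q_\tau$ is asymptotic to a nonzero constant times $\lambda$ raised to the power
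$$\Gamma_{d'}(s')+\sum_j\big(b^j\cdot s'-(|\mathcal A_j|-d'_j)h_j(s')\big)=\Gamma_d(s')+\sum_j\sum_{k\in K_j(d)}b^j_k\big(s'_k-h_j(s')\big).$$
Both terms on the right are maximal at $s'=s^d$, and the first is strictly smaller if $d'\ne d$. Let $\mu$ be the value at $s^d$. When $d'=d$, the constant is
$$\prod_j\frac{\bar e^{\,b^j}}{\prod_{\nu\in\mathcal A_j\setminus\tau}\bar\ell_\nu(\bar e)},$$
which is the stated product by (5). ∎

**Lemma 3.** *Let $\rho$ be a set of $C-1$ states and let $\alpha\in\{0,\dots,N\}^{\mathcal K}$. Let $\mathcal R_\lambda$ be the space of vectors $(\lambda^{\kappa(d(\rho+\nu))}\varphi_\nu)_{\nu\notin\rho}$ such that the numerator of $\sum_{\nu\notin\rho}\varphi_\nu/\ell_\nu$ on $\Pi_\rho$ is divisible by $u^\alpha$. Consider a limit of elements of $\mathcal R_\lambda$ along a sequence $\lambda\to\infty$. For each $k\in\mathcal K$, its number of nonzero entries in $\mathcal N_k$ is either zero or larger than $\alpha_k$.*

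*Proof.* Set $\alpha_j=0$ for $j\notin\mathcal K$. On $\Pi_\rho$, the coordinates and the forms $\ell_\nu$, $\nu\notin\rho$, are pairwise nonproportional. Lemma 1 in two variables gives
$$\dim\mathcal R_\lambda=|\mathcal N\setminus\rho|-\sum_k\alpha_k.$$

Fix $j$ with $\mathcal N_j\not\subseteq\rho$, and let $d$ be the type of $\rho+\nu$ for $\nu\in\mathcal N_j\setminus\rho$. Apply Lemma 2(b) with $\mathcal A=\mathcal N$ and with exponents satisfying $b^k_k\ge\alpha_k$ for all $k\in\mathcal K$. Such exponents exist by Lemma 2(a), because $|\mathcal N_k|-d_k\ge2N-C\ge N$.

By (6), the vector $(\lambda^{\kappa(d(\rho+\nu))-\mu}q_{\rho+\nu})_\nu$ belongs to $\mathcal R_\lambda$. Its limit is supported on $\mathcal N_j\setminus\rho$. Up to a nonzero factor, this limit is the coefficient vector of $u^{b^j}/\prod_{\nu\in\mathcal N_j\setminus\rho}\bar\ell_\nu$ on the plane
$$\bar\Pi_j=\{u\in\mathbb R^{K_j(d)}:\bar\ell_\nu(u)=0\text{ for all }\nu\in\rho\cap\mathcal N_j\}.$$
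As $b^j$ varies, the limits span the space $\bar{\mathcal R}_j$ of vectors $\varphi$ supported on $\mathcal N_j\setminus\rho$ for which the numerator of $\sum_\nu\varphi_\nu/\bar\ell_\nu$ on $\bar\Pi_j$ is divisible by $u_j^{\alpha_j}$. There is no divisibility condition if $j\notin\mathcal K$. This space has dimension $|\mathcal N_j\setminus\rho|-\alpha_j$.

These dimensions add up to $\dim\mathcal R_\lambda$. So a basis of $\mathcal R_\lambda$ converges to a basis of $\bigoplus_j\bar{\mathcal R}_j$, and every limit of elements of $\mathcal R_\lambda$ lies in this sum. Finally, an element of $\bar{\mathcal R}_k$ with exactly $i\ge1$ nonzero entries has, over those $i$ denominators, a nonzero numerator of degree $i-1$ that is divisible by $u_k^{\alpha_k}$. Hence $i>\alpha_k$. ∎

### C.2 Free configurations

We return to $M$ equations. From now on, we rescale every array by multiplying $F_\tau$ by $\lambda^{\sum_m\kappa(d(\tau_m))}$.

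A *cell* is a tuple $(d_1,\dots,d_M)$ of types, with entries $d_{mj}\le|B_j|$. Each compatible full configuration belongs to exactly one cell. The following objects are defined separately for each cell.

Let $\Omega$ be the union of the windows of all dates in blocks $B_j$ with $d_{mj}\ge1$ for some $m$. At most $D$ singleton blocks are involved, so
$$|\Omega|\le2(C+1)N+Dp=(2C+3)N\le T-2CN.\tag{9}$$
Put
$$\mathcal K_m=\{k\in\mathcal K:d_{mk}\ge1\},\qquad \underline a_{mk}=\sum_{j:\,K_j(d_m)=\{k\}}|B_j|.$$
We have $|\mathcal K_m|\le C$. By Lemma 2(a), $\underline a_{mk}=0$ for $k\in\mathcal K_m$, and $\underline a_{mk}\ge2N$ otherwise. The sum $\sum_k\underline a_{mk}$ counts the dates in blocks with $d_{mj}=0$, so it is at least $T-2N|\mathcal K_m|$.

Choose a reference history $y^*\in\mathcal Y^\Omega$ whose $m$th component takes no value in $\mathcal K_m$, as follows.

- If $|\mathcal K_m|=C$, that component is constant at the remaining alternative $k$. Here $\underline a_{mk}\ge|\Omega|$ by (9).
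- If $|\mathcal K_m|<C$, it takes each value $k\notin\mathcal K_m$ at most $\underline a_{mk}-N$ times. This is possible because these nonnegative bounds sum to at least $T-(C+1+|\mathcal K_m|)N\ge T-2CN\ge|\Omega|$.

For $y\in\mathcal Y^\Omega$, let $\Delta(y)=\{t:y_t\ne y^*_t\}$. Call $y$ *sparse* if $\Delta(y)$ is contained in a union of at most $D$ windows. Then $|\Delta(y)|\le N$, and the choice of $y^*$ gives
$$a_{mk}(y)\le\underline a_{mk}\qquad\text{for all }k\notin\mathcal K_m.\tag{10}$$

For sparse $y$, put $\alpha_{mj}(y)=a_{mj}(y)$ if $j\in\mathcal K_m$, and $\alpha_{mj}(y)=0$ for all other blocks. These numbers are at most $N$.

The dates whose windows meet a given window lie among $2p-1$ consecutive integers, and at most $p$ of those belong to $B_k$. So at least $2N-Dp=N$ dates of each $B_k$, $k\in\mathcal K$, have windows disjoint from $\Delta(y)$. We can therefore fix sets
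$$Z_{mj}(y)\subseteq B_j,\qquad |Z_{mj}(y)|=\alpha_{mj}(y),\qquad w_t\cap\Delta(y)=\emptyset\ \text{ for all }t\in Z_{mj}(y).$$
Write $Z_m(y)=\bigcup_jZ_{mj}(y)$.

Say that a compatible configuration $\rho$ *fits* the cell if $|\rho_m\cap\mathcal N_j|\le d_{mj}$ for all $m,j$. Its *completion* $\hat\rho\in\mathcal Y^\Omega$ agrees with $\rho$ on $w(\rho)$ and with $y^*$ elsewhere. The completion is sparse. Fitting configurations with completion $y$ correspond bijectively to tuples of dates $S$ with $|S_m\cap B_j|\le d_{mj}$ and $w(S)\supseteq\Delta(y)$.

A compatible full configuration $\tau$ of the cell is *free* if, for every $m$, no state in $\tau_m$ has its date in $Z_m(\hat\tau)$.

**Lemma 4.** *The total number of free configurations, over all cells, is $r$.*

*Proof.* Suppose $Z\subseteq B$, $|Z|=\alpha$, and $\chi(S)$ depends only on $S\setminus Z$. Vandermonde's identity gives $\sum_i\binom\alpha i\binom{-\alpha}{l-i}=\mathbf 1\{l=0\}$, and hence
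$$\sum_{S\subseteq B\setminus Z,\ |S|=d}\chi(S)=\sum_{S\subseteq B,\ |S|\le d}\binom{-\alpha}{d-|S|}\chi(S).$$
Fix a cell and a sparse $y$. Apply this identity for each pair $(m,j)$, with $Z=Z_{mj}(y)$ and $\chi=\mathbf 1\{w(S)\supseteq\Delta(y)\}$. Summing over $y$, the number of free configurations in the cell is
$$\sum_{\rho\text{ fits}}\ \prod_{m,j}\binom{-\alpha_{mj}(\hat\rho)}{d_{mj}-|\rho_m\cap\mathcal N_j|}.$$

Set $a_{mj}(\rho)=0$ for $j\notin\mathcal K$. We may replace $\alpha_{mj}(\hat\rho)$ by $a_{mj}(\rho)$. The two agree unless $j\in\mathcal K\setminus\mathcal K_m$, and in that case the lower index is zero. The upper indices no longer depend on the cell, and their sum over $j$ is $-\omega(\rho)$.

Now sum over cells. The constraint $d_{mj}\le|B_j|$ excludes only zero terms, so Vandermonde's identity gives the total
$$\sum_{\rho\text{ compatible}}\prod_m\binom{-\omega(\rho)}{C-|\rho_m|}=\sum_Sn^{\omega(S)}\prod_m\binom{-\omega(S)}{C-|S_m|},$$
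where $S_m\subseteq\{1-C,\dots,T\}$ and $|S_m|\le C$. The $C+1$ dates $1-C,\dots,1$ have empty windows. Summing over their subsets, by Vandermonde's identity once more, yields (4). ∎

### C.3 Step 1: the free entries determine an array in $\mathcal H$

We show that $\dim\mathcal H\le r$ for all large $\lambda$. Suppose not. Then, along a sequence $\lambda\to\infty$, there are rescaled arrays in $\mathcal H$ of norm one whose free entries vanish. A subsequence converges to an array $F\ne0$ that satisfies (H1) and has zero free entries.

Fix a cell on which $F$ is nonzero. Among its configurations with $F_\tau\ne0$, choose one that maximizes $|\Delta(\hat\tau)|$. Subject to this, choose it to minimize the number of pairs $(m,\nu)$ such that $\nu\in\tau_m$ has its date in $Z_m(\hat\tau)$. Put $y=\hat\tau$.

Since $\tau$ is not free, some $\nu\in\tau_m$ has its date in $Z_{mk}(y)$ with $k\in\mathcal K_m$. Remove it from $\tau_m$ to get $\rho$. The window of $\nu$ misses $\Delta(y)$, so $w(\rho)\supseteq\Delta(y)$. The $m$th component of $y^*$ never equals $k$, so $a_{mk}(\rho)=\alpha_{mk}(y)$.

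Suppose $\nu'\in\mathcal N_k\setminus\rho_m$ and $F_{\rho+\nu'}\ne0$. Then $\rho+\nu'$ is compatible and lies in the same cell. Its completion agrees with $y$ on $\Delta(y)$, so by maximality it equals $y$. Thus $\nu'=\nu_t(y)$ for some $t\in B_k$, and by minimality $t\in Z_{mk}(y)$.

The vector $(F_{\rho+\nu'})_{\nu'}$ therefore has at least one and at most $a_{mk}(\rho)$ nonzero entries in $\mathcal N_k$. By (H2), it is a limit of the kind considered in Lemma 3, with $\alpha=a_m(\rho)$. The rescaling contributed by the other equations does not matter, because it is the same for all $\nu'$. This contradicts Lemma 3.

### C.4 Step 2: all values of the free entries occur in $V$

Let $V_\infty$ be the span of the limits of the normalized arrays of the $Q_y$ supplied by Lemma 2(b). Linear independence is an open condition, so $\dim V\ge\dim V_\infty$ for large $\lambda$. We show that $V_\infty$ projects onto the free entries.

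Fix a cell and a sparse $y$. For each $(m,j)$, choose a nonnegative integer vector $b^{mj}$ supported on $K_j(d_m)$ with sum $|B_j|-d_{mj}$. Require only that
$$b^{mk}_k\ge\alpha_{mk}(y)\qquad\text{for }k\in\mathcal K_m.$$
The entries of $\sum_jb^{mj}$ add up to $T$. Its $k$th entry is at least $a_{mk}(y)$. For $k\in\mathcal K_m$ this is the requirement above. For other $k$, the entry is at least $\underline a_{mk}$, and (10) applies.

We can therefore extend $y$ to a complete history $\tilde y$ with $a_m(\tilde y)=\sum_jb^{mj}$ for all $m$. Apply Lemma 2(b) in each equation, with $\mathcal A$ the set of states of $\tilde y$. The limit array is supported on configurations of the given cell through which $y$ passes. There it equals a nonzero constant times the tensor product, over pairs $(m,j)$ with $d_{mj}\ge1$, of the arrays of
$$\frac{u_m^{b^{mj}}}{\prod_{t\in B_j}\bar\ell_{m,\nu_t(y)}}.\tag{11}$$
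These denominators depend only on $y$, because the relevant windows lie in $\Omega$.

The vectors $b^{mj}$ can be varied independently. For a given pair $(m,j)$, the numerators in (11) span all products of $u_{mj}^{\alpha_{mj}(y)}$ with a form of degree $|B_j\setminus Z_{mj}(y)|-d_{mj}$. The first factor is read as $1$ for singleton blocks. It is nonzero at every evaluation point in (5), by Assumption 1. Apply Lemma 1 to the forms dated in $B_j\setminus Z_{mj}(y)$. It shows that the coefficients indexed by the $d_{mj}$-subsets of $B_j\setminus Z_{mj}(y)$ can be prescribed arbitrarily.

Taking tensor products, $V_\infty$ contains arrays with any prescribed values at the free configurations of the cell with completion $y$. Any other nonzero free entry of these arrays is at a configuration $\tau$ of the same cell with $\Delta(\hat\tau)\subsetneq\Delta(y)$. Induction on $|\Delta(y)|$ shows that $V_\infty$ projects onto all the free entries. Hence $\dim V\ge r$ for large $\lambda$.

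### C.5 Conclusion of the proof

Together with (3), the two steps give $\dim V=\dim\mathcal H=r$ at some $v$ that satisfies Assumption 1.

The arrays of the $Q_y$ are rational functions of the numbers $\exp(v_{mkt})$, defined wherever Assumption 1 holds. The same is true of the coefficients of the linear equations (H2), written using two of the $u_{mk}$ as coordinates on $\Pi_{\rho_m}$. A minor that is nonzero at one such point is nonzero almost everywhere. So $\dim V\ge r\ge\dim\mathcal H$ for almost every $v$, and (3) gives $V=\mathcal H$ and $\operatorname{rank}\mathcal E=r$.

By Remark 1, the pairs $(g,v)$ with rank $r$ are dense. Linear independence of $r+1$ history probabilities is an open condition on $(g,v)$, so the rank never exceeds $r$. ∎

## D Proof of Proposition 1

By the same density argument, we may impose Assumption 1. Write $|\rho|=\sum_m|\rho_m|$. Let $W^{(j)}$ be the subspace of $W$ on which all residues with $|\rho|>j$ vanish. Then $W^{(D)}=W$ and $W^{(-1)}=\{0\}$. The residues with $|\rho|=j$ define an injective map on $W^{(j)}/W^{(j-1)}$.

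Take $F\in W^{(j)}$ and $|\rho|=j$. The residue $\operatorname{res}_\rho F$ is zero if $\rho$ is incompatible. Otherwise it is homogeneous of degree $|\rho_m|+1$ in $u_m$, and there are two cases.

- If $|\rho_m|=C$, then $\Pi_{\rho_m}$ is a line, and homogeneity determines the dependence on $u_m$.
- If $|\rho_m|<C$, the remaining forms and the coordinates are pairwise nonproportional on $\Pi_{\rho_m}$. The possible poles in $u_m$ are thus simple, and they are absent because $\operatorname{res}_{\rho+\nu}F=0$. The residue is a polynomial in $u_m$. It is divisible by $u_m^{a_m(\rho)}$, a monomial of degree $\omega(\rho)$.

Since $\dim\Pi_{\rho_m}=C+1-|\rho_m|$, the residue lies in a space of dimension
$$\prod_m\binom{\max\{C+1-\omega(\rho),0\}}{C-|\rho_m|}.$$
Summing over compatible $\rho$ gives $\dim W\le r^+$. The second inequality follows from $\omega(S)\le Dp$ and $\sum_i\binom{T-1}{i}\binom{C+1}{C-i}=\binom{T+C}{C}$. ∎

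## E Proof of Theorem 2

Let $U$ be the $n$-dimensional space of multilinear forms in $u_1,\dots,u_M\in\mathbb R^2$. It has the basis $u^k=\prod_mu_{mk_m}$, $k\in\mathcal Y$.

**Lemma 5.** *For $j=1,\dots,s$, let $L_j=\prod_m\ell_{mj}(u_m)$, where for each $m$ the linear forms $\ell_{m1},\dots,\ell_{ms}$ are nonzero and pairwise nonproportional.*

*(a) If $s\le M+1$, the $L_j$ are linearly independent.*

*(b) Let $1\le s\le M$. If $f\in U$ vanishes on $\{\ell_{\iota(j)j}=0,\ j=1,\dots,s\}$ for every injection $\iota:\{1,\dots,s\}\to\{1,\dots,M\}$, then $f\in\operatorname{span}(L_1,\dots,L_s)$.*

*Proof.* (a) Given $i$, assign a different equation to each $j\ne i$, and choose a point at which the corresponding factors vanish but $L_i$ does not.

(b) The case $s=1$ follows from multilinearity. Let $s\ge2$, and let $L'_j$ denote $L_j$ without its last factor. Fix $u_M\neq0$ with $\ell_{Ms}(u_M)=0$ and apply the statement for $(M-1,s-1)$. After subtracting a combination of $L_1,\dots,L_{s-1}$, we may assume $f=\ell_{Ms}f'$ with $f'$ multilinear in $u_1,\dots,u_{M-1}$.

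For each $i<s$, use the injections with $\iota(i)=M$. The induction hypothesis gives $f'\in\operatorname{span}\{L'_j:j\ne i\}$. The $L'_j$ are independent by (a), so $f'$ is a multiple of $L'_s$. ∎

**Part 1.** For a state $\nu=(t,k)$ with $t\ge2$, let $L_\nu=\prod_m\ell_{m\nu}$ and $\pi_\nu=u^k/L_\nu$. Up to a constant, $\pi_\nu$ is the probability of staying at $k$. For a set $\sigma$ of states with distinct dates, let $\pi_\sigma=\prod_{\nu\in\sigma}\pi_\nu$. Put
$$W_s=\sum_{|\sigma|\le s}\pi_\sigma U.$$

By definition, $W=\sum_{|\sigma|=T-1}\pi_\sigma U$. The identity $u^k=\pi_\nu L_\nu$ gives $U\subseteq\sum_k\pi_{(t,k)}U$ for each $t$. Hence $W_s\subseteq W$ for all $s$, and $W=W_{T-1}$. The same identity shows that, for $s\geq1$, the map $(f_\sigma)\mapsto\sum_\sigma\pi_\sigma f_\sigma$ induces a surjection
$$\bigoplus_{|\sigma|=s}U/\operatorname{span}\{L_\nu:\nu\in\sigma\}\longrightarrow W_s/W_{s-1}.$$

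It is injective for $s\le M$. Suppose $\sum_\sigma\pi_\sigma f_\sigma\in W_{s-1}$, and take the residue at a configuration that assigns the states of a given $\sigma$ to distinct equations. Only $\pi_\sigma f_\sigma$ can contribute. So $f_\sigma$ satisfies the hypothesis of Lemma 5(b). It follows that
$$\dim W_s=\sum_{j=0}^s\binom{T-1}{j}n^j(n-j)\qquad(s\le M).\tag{12}$$
For $s=T-1$, the binomial theorem gives part 1.

**Part 2.** Let $\operatorname{sur}(M,j)$ be the number of surjections from $M$ elements onto $j$ elements. When $C=p=1$,
$$r^+=n+(T-1)n(n-1)+\sum_{j=2}^M\binom{T-1}{j}n^j\operatorname{sur}(M,j).\tag{13}$$
For $M=2$, both $r^+$ and $\dim W_2$ equal $4+12(T-1)+32\binom{T-1}2=16T^2-36T+24$. Proposition 1 completes the proof.

**Part 3.** For $M=3$, the asserted rank is (13), which equals $\dim W_2+6\cdot8^3\binom{T-1}3$. By Proposition 1, only the lower bound needs proof.

For $|\sigma|=3$, let $\Phi_\sigma:W\to\mathbb R^6$ collect the residues at the six assignments of $\sigma$ to the three equations, each evaluated at a fixed point with all $u_m\neq0$. The map $\Phi=(\Phi_\sigma)_\sigma$ vanishes on $W_2$, so it suffices to show that $\Phi$ is onto. By Lemma 5, $\Phi(\pi_\sigma U)$ is a five-dimensional subspace $E_\sigma$ of the $\sigma$-component. For each $\sigma$, we therefore need an $F\in W$ with
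$$\Phi_\sigma F\notin E_\sigma,\qquad \Phi_{\sigma'}F\in E_{\sigma'}\quad\text{for all }\sigma'\ne\sigma.\tag{14}$$

Write $\sigma=\{\nu_1,\nu_2,\nu_3\}$ with $\nu_j=(t_j,k_j)$. Since $T\ge5$, we can add a state $\nu_4=(t_4,k_4)$ with a new date $t_4\geq 2$ and with $k_4\notin\{k_1,k_2,k_3\}$. Put $\sigma^+=\sigma\cup\{\nu_4\}$ and $L_j=L_{\nu_j}$.

Let $R=\bigoplus_iR_i$, where $R_i$ is the space of forms of degree $i$ in each of $u_1,u_2,u_3$. This is a normal affine semigroup ring of dimension four, with Hilbert series $(1+4z+z^2)/(1-z)^4$. Normal affine semigroup rings are Cohen–Macaulay (Hochster (1972)). A standard graded Cohen–Macaulay domain whose Hilbert series has a palindromic numerator is Gorenstein (Stanley (1978, Theorem 4.4)). We use two standard consequences (Bruns and Herzog (1998, Chapters 2–4)).

- The forms $L_1,\dots,L_4$ have no common zero in $(\mathbb P^1)^3$, even over $\mathbb C$, so they are a regular sequence. Thus $\bar R=R/(L_1,\dots,L_4)$ is Gorenstein with graded dimensions $1,4,1$, and multiplication $\bar R_1\times\bar R_1\to\bar R_2$ is a nondegenerate pairing.
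- Any three of the $L_j$ meet transversally in exactly six points, given by the six assignments. Their ideal is unmixed and generically reduced. It is therefore the ideal of all forms vanishing at those points.

For $f\in U$, the vector $\Phi_{\sigma'}(\pi_{\sigma^+}f)$ is zero unless $\sigma'=\sigma^+\setminus\{\nu_j\}$ for some $j$. In that case, it lies in $E_{\sigma'}$ if and only if $u^{k_j}f-L_jf'$ vanishes at the six points for some $f'\in U$. By the second fact, this is equivalent to $u^{k_j}f=0$ in $\bar R$.

Choose a four-element set $K\subseteq\mathcal Y$ containing $k_1,\dots,k_4$. The monomials $u^k$, $k\in K$, are a basis of $\bar R_1$ if the $4\times4$ matrix of coefficients of the other monomials in $L_1,\dots,L_4$ is nonsingular. The coefficient of $u^l$ in $L_j$ is a positive constant times $\exp(\sum_mv_{m,l_m,t_j})$. The 24 terms of the determinant are distinct exponential functions of $v$, so it is nonzero for almost every $v$.

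For such $v$, the nondegenerate pairing provides an $f$ with $u^{k_4}f\ne0$ in $\bar R$ and $u^kf=0$ in $\bar R$ for every other $k\in K$. Then $F=\pi_{\sigma^+}f$ satisfies (14). There are finitely many $\sigma$, so $\Phi$ is onto for almost every $v$. ∎
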